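# SHARP WIDTH SCALING LAWS FOR SOBOLEV APPROXIMATION UNDER RMS OPERATOR NORM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon-type optimizers measure each layer of a physics-informed neural network (PINN) in a root-mean-square (RMS) operator norm. A recent theorem states that ReLU³ networks of width $m$, with bounded depth and bounded layer norms, approximate $H^s([0,1]^d)$ in $L^2$ at the rate $m^{-s/d}$. We improve this to the optimal rate $(m^2\log m)^{-(s-r)/d}$ in $H^r$, for every positive norm budget. We then determine the optimal exponent for the activations used in practice, such as tanh and GELU. For these, approximation under a fixed budget is possible exactly when $s>1+d/2$, and the exponent is $(s-r)\min\{1/3,\,2/d\}$. For $d\ge7$ the error has exact order $m^{-2(s-r)/d}$. For $d\le6$ it is governed by a resolution barrier: the network cannot sustain frequencies polynomially larger than $m^{1/3}$.

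## 1 INTRODUCTION

PINNs (Raissi et al., 2019) solve a differential equation by fitting a network to its residual. Training remains stable at large width when the layers are measured in suitably scaled operator norms (Yang et al., 2023; Jordan et al., 2024). The paper *Unveiling Scaling Laws of PINNs under Non-Euclidean Geometry*, cited below as USL, supports this geometry with two results. Its Theorem 1 gives the $L^2$ rate $m^{-s/d}$ for norm-bounded ReLU³ networks. Its Theorem 2 bounds the PINN gradient for activations with bounded first and second derivatives.

A network of width $m$ has about $m^2$ weights, so a faster rate may be possible. A PINN also needs accurate derivatives. Moreover, ReLU³ does not satisfy the hypotheses of the gradient bound. We therefore ask:

*What is the best Sobolev accuracy at width $m$ when every layer has bounded RMS operator norm, and how does it depend on the activation?*

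| Work | Activation | Control of weights | Error norm | Rate |
|---|---|---|---|---|
| Yang & He (2025) | smooth, ReLU$^k$ | none | $W^{r,\infty}$ | $(m/\log m)^{-2(s-r)/d}$ |
| Liu et al. (2026) | smooth | entries $\mathrm{poly}(m)$ | $L^\infty$ | $m^{-2s/d}$ |
| Nagler (2026) | ReLU | entries $\le1$ | $L^\infty$ | $(m^2\log m)^{-s/d}$ |
| Li & Yang (2026), deep case | ReLU | growing path norm | $W^{1,p}$ | $m^{-(s-1)/(2d+s)}$ |
| USL | ReLU³ | RMS norms $O(1)$ | $L^2$ | $m^{-s/d}$ |
| **Theorem 1** | ReLU³ | RMS norms $o(1)$ | $H^r$ | $(m^2\log m)^{-(s-r)/d}$ |
| **Theorem 2**, $d\ge7$ | smooth | RMS norms $O(1)$ | $H^r$ | $m^{-2(s-r)/d}$ |
| **Theorem 2**, $d\le6$ | smooth | RMS norms $O(1)$ | $H^r$ | $m^{-(s-r)/3\pm\varepsilon}$ |

Table 1: Rates at constant depth for targets of smoothness $s$. The last three rows come with lower bounds.

### 1.1 RELATED WORKS

**Rates in the Width** Shen et al. (2022) and Nagler (2026) obtain the optimal rate for ReLU networks on Hölder balls. Siegel (2023) and Yang (2025) treat Sobolev balls. For smooth activations, the closest results are those of Yang & He (2025) and Liu et al. (2026). These works do not keep operator norms bounded: an $m\times m$ matrix with bounded entries can have norm of order $m$.

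**Norm-Constrained Approximation** Jiao et al. (2023) and Li & Yang (2026) bound the error of ReLU networks in terms of a growing norm budget. ReLU is homogeneous, so scale can be moved freely between its layers. This fails for tanh, and our resolution barrier arises from that failure.

**Tools from Other Work** The lower bounds use the quadratic-variation composition inequality of Bourdaud et al. (2006), the random estimators of Daniely & Granot (2019), and sign-pattern counting as in Maiorov & Ratsaby (1999). The constructions adapt bucket-brigade addressing (Giovannetti et al., 2008), Feistel permutations (Luby & Rackoff, 1988), polynomial hashing (Wegman & Carter, 1981), finite-difference multiplication (Pinkus, 1999), and digit extraction with table lookup (Bartlett et al., 1998; Shen et al., 2022).

### 1.2 Contribution

- In the setting of USL we **double the exponent**, control derivatives, allow any positive budget, and prove a matching lower bound.
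- For smooth activations we find the **exact smoothness threshold and the optimal exponent in every dimension**.
- We identify two costs of the constraint for smooth activations: **the resolution is limited to about $m^{1/3}$, and the logarithmic gain of ReLU³ is lost**.

**Notations.** We write $\Omega=[0,1]^d$, $|\cdot|$ for the Euclidean norm, $\|W\|$ for the spectral norm, $\odot$ for the entrywise product, and $e_k$ for a standard basis vector. The space $H^s(\Omega)$ is normed by restriction from $\mathbb R^d$. Constants in $\lesssim$ and $O(\cdot)$ never depend on the width, the resolution or the normalized target.

## 2 Overview of Norm-Constrained Networks

A network of depth $K$ and width $m$ is given by
$$y^0=x,\qquad z^l=W_ly^{l-1}+b_l\in\mathbb R^m,\qquad y^l=\sigma(z^l)\quad(1\le l<K),\qquad f=W_Ky^{K-1}+b_K .$$
As in USL, $\mathcal F_\sigma(K,m,B)$ consists of the networks with arbitrary biases and
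$$m^{-1/2}\|W_1\|+\sum_{l=2}^{K-1}\|W_l\|+m^{1/2}\|W_K\|\le B. \tag{1}$$
The first term is within a factor $\sqrt d$ of the $\ell_1\to\mathrm{RMS}$ norm. For an integer $r\ge0$ and a real $s>r$, set
$$\mathcal E_\sigma(K,m,B)=\sup_{\|u\|_{H^s(\Omega)}\le1}\ \inf_{f\in\mathcal F_\sigma(K,m,B)}\|u-f\|_{H^r(\Omega)} .$$
The $H^r$ error controls the $L^2$ residual of any linear equation of order $r$ with bounded coefficients.

We call $\sigma\in C^\infty(\mathbb R)$ **admissible** if $\sigma''$ is a Schwartz function and the affine asymptotes of $\sigma$ at $+\infty$ and $-\infty$ differ. Examples are tanh, the logistic function, softplus, GELU and SiLU. All admissible activations have bounded first and second derivatives.

## 3 METHODOLOGY

At resolution $n$, the target is described by about $n^d$ spline coefficients. We store them in one square weight matrix and retrieve the coefficient that belongs to $x$. For ReLU³, homogeneity then reduces the layer norms.

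For admissible activations, each step must respect (1) directly. The few large coefficients receive their own neurons. The others are permuted and signed so that their matrix has small spectral norm. Reading an entry requires spreading a signal over many neurons and summing it again, which naively costs a factor $\sqrt m$. Trees of Hadamard transforms reduce this cost to an arbitrarily small power of $n$.

## 4 WHAT DOES THE SPECTRAL NORM CONSTRAINT COST?

Throughout, $d\ge1$ and $r\ge0$ are integers, $s>r$, and $m$ is sufficiently large.

**Theorem 1** (Optimal Rate for ReLU³). *There is a depth $K=K(d,s)$ such that, for every $B>0$,*
$$\mathcal E_{\mathrm{ReLU}^3}(K,m,B)\asymp(m^2\log m)^{-(s-r)/d}.$$
*The lower bound holds at every fixed depth, even with $B=\infty$.*

**Theorem 2** (Scaling Law for Smooth Activations). *Let $\sigma$ be admissible.*

*(a) Let $s>1+d/2$ and $d\ge7$. Then $\mathcal E_\sigma(K,m,B)\lesssim m^{-2(s-r)/d}$ for some constants $K,B$, and $\mathcal E_\sigma(K,m,B)\gtrsim m^{-2(s-r)/d}$ for all $K,B$.*

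*(b) Let $s>1+d/2$, $d\le6$ and $\varepsilon>0$. Then $\mathcal E_\sigma(K,m,B)\lesssim m^{-(s-r)/3+\varepsilon}$ for some constants $K,B$, and $\mathcal E_\sigma(K,m,B)\gtrsim m^{-(s-r)/3-\varepsilon}$ for all $K,B$.*

*(c) Let $s\le1+d/2$. Then some $u\in H^s(\Omega)$ has positive $L^2$ distance from $\bigcup_m\mathcal F_\sigma(K,m,B)$ for all $K,B$.*

**Remark 1.** For tanh and $s>1+d/2$, the rate $m^{-s/d}$ of USL is unattainable when $d\le2$ and is surpassed when $d\ge4$.

**Why One Third?** The intuition, made rigorous in Appendix A.4, is as follows. A neuron that crosses its nonlinear region with slope $n$ uses $n^2$ units of quadratic variation of its derivative. Oscillation at frequency $n$ along a line needs about $n$ crossings. Constraint (1) supplies about $m$ units, so $n^3\lesssim m$.

## 5 CONCLUSION

Bounded RMS operator norms do not affect the approximation order of ReLU³ networks of sufficient constant depth. For smooth activations they impose a smoothness threshold and a scaling law with critical dimension six. For $d\le6$ we determine only the exponent, and our depth and budget depend on $\varepsilon$. All results concern representation; they do not assert that an optimizer finds these networks.

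# A PROOF OF THE THEOREMS

## A.1 PRELIMINARIES

**Splines.** Let $\varphi$ be a cardinal B-spline whose degree is a power of three larger than $s+1$. Shift it to have support $[1,D-1]$, with $D$ an integer, and use the same letter for its tensor power. Let $P_j$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the closed span of the functions $\varphi(2^jx-k)$, $k\in\mathbb Z^d$. These spaces are nested. For $g=\sum_kc_k\varphi(2^j\cdot-k)$, the standard estimates (Meyer, 1992, Chapter 2) are
$$\|g\|_{L^2}\asymp2^{-jd/2}|c|,\qquad \|g\|_{H^r}\lesssim2^{jr}\|g\|_{L^2},\qquad \|v-P_jv\|_{H^r}\lesssim2^{-j(s-r)}\|v\|_{H^s}. \tag{2}$$
When realizing $g$ on $\Omega$, we discard the splines that vanish there. A target in the unit ball is extended to $\mathbb R^d$ with norm at most $2$.

**Tame networks.** Let $\sigma$ be admissible. Call a possibly vector-valued network *tame* if its depth and all its spectral norms are $O(1)$. Since $|v\odot w|\le|v||w|$, the chain rule shows that every derivative of order $k\ge1$ of a tame network has norm $O_k(1)$, whatever the width.

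Each $f\in\mathcal F_\sigma(K,m,B)$ has the form $m^{-1/2}\Phi(\sqrt m\,x)$ with $\Phi$ tame. Hence
$$|\nabla f|\lesssim1,\qquad |\partial^kz^l|+|\partial^ky^l|\lesssim m^{k/2}\quad(k\ge1). \tag{3}$$

**Proof of Theorem 2(c).** By (3), every $L^2$ limit of networks with fixed $K,B$ is Lipschitz. But $H^{1+d/2}(\Omega)$ contains a function that is not Lipschitz. $\square$

## A.2 UPPER BOUND FOR ReLU³

Let $\sigma(t)=t_+^3$. We first build a network of bounded depth with weights of size $m^{O(1)}$, and then rescale it.

**Exact operations.** Finite differences of $t^3=\sigma(t)-\sigma(-t)$ give $t$ and $t^2$, hence products. The spline $\varphi$ is a combination of translates of an iterate of $\sigma$. A third difference of $\sigma$ gives a monotone step $H$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $\omega(t)=H(t+2)-H(t-2)$.

**Division.** Let $y\in[0,m^3]$, let $T\ge1$ be an integer, and put $\ell=\lceil\sqrt m\rceil+1$. For $T'=T\ell^5,T\ell^4,\dots,T$ in turn, compute
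$$\text{digit}=\sum_{a=1}^{\ell-1}H\big(4D(y-aT')\big),\qquad \text{flag}=1-\sum_{a=1}^{\ell-1}\omega\big(4D(y-aT')\big),$$
and replace $y$ by $y-T'\cdot\text{digit}$. This takes width $O(\sqrt m)$.

If all flags are nonzero, no step is in transition, so the digits are those of $\lfloor y/T\rfloor$. If $\operatorname{dist}(y,\mathbb Z)\ge1/D$, all flags equal $1$. In particular, integers can be divided exactly after adding $1/2$.

**Lookup.** Arrange a table of $N\le m^3$ numbers as a square matrix $\mathsf A$. Division turns a position into its row $\alpha$ and column $\beta$, and steps produce $e_\alpha$ and $e_\beta$. The entry is $\mathbf 1^\top(e_\alpha\odot\mathsf Ae_\beta)$. This takes width $O(\sqrt N+\sqrt m)$.

**Quantization.** Let $J$ be maximal with $2^{Jd}\le c_*m^2\log m$, for a small constant $c_*$. Write $P_Ju=\sum_{j\le J}g_j$, where $g_0=P_0u$ and $g_j=(P_j-P_{j-1})u$. Then $\|g_j\|_{L^2}\lesssim2^{-js}$.

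Fix $j$ and a residue $\nu\in\{0,\dots,D-1\}^d$ of the spline index modulo $D$. Put $y=(2^jx-\nu)/D+\mathbf 1$. The corresponding part of $g_j$ is
$$a_{\lfloor y\rfloor}\,\varphi\big(D(y-\lfloor y\rfloor)\big), \tag{4}$$
where $a$ is a list of $O(2^{jd})$ coefficients. Set
$$\delta_j=2^{-(s+1)(J-j)},\qquad \beta_j=\max\big\{1,\lfloor\log\sqrt m/\log(3/\delta_j)\rfloor\big\}\gtrsim\frac{\log m}{J-j+1}.$$
The unit sphere of $\mathbb R^{\beta_j}$ has a $\delta_j$-net with at most $\sqrt m$ points. Cut the list into blocks of length $\beta_j$, and replace each block by its norm times the net point nearest to its direction. By (2), the total $H^r$ error, including truncation at level $J$, is
$$\lesssim2^{-J(s-r)}+\sum_{j\le J}\delta_j2^{-j(s-r)}\lesssim2^{-J(s-r)}.$$

**Realization.** Compute $\lfloor y\rfloor$, and then its block number and its offset in the block. Two lookups return the norm and the net index of the block. A third, in a table of length at most $\beta_j\sqrt m$, returns the required coordinate of the net point.

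Form the quantized version of (4) and multiply it by all the flags used for $\lfloor y\rfloor$. The result is exact on $\Omega$. Indeed, the floor is correct whenever the flag product is nonzero, and (4) vanishes whenever that product differs from $1$. Summing over $j$ and $\nu$, the width is
$$\lesssim\sum_{j\le J}\Big(\sqrt{2^{jd}/\beta_j}+\sqrt m\Big)\lesssim\sqrt{c_*}\,m+\sqrt m\log m,$$
which is at most $m$ for small $c_*$.

**Rescaling.** Prepend $h$ hidden layers that compute the identity with bounded weights. All later matrices have norm $O(m^c)$, with $c$ independent of $h$. Put $\lambda_l=m^{2^{l-1}/4}$, and choose the constant $h$ so that $\lambda_h\ge m^{c+1}$.

Multiply the preactivation of hidden layer $l$ by $\lambda_l$. By homogeneity, the function is unchanged if we scale the biases accordingly and use the matrices
$$\lambda_1W_1,\qquad\lambda_l\lambda_{l-1}^{-3}W_l=W_l/\lambda_{l-1}\quad(1<l<K),\qquad\lambda_{K-1}^{-3}W_K.$$
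The left side of (1) is now $O(m^{-1/4})$. This proves the upper bound of Theorem 1. $\square$

## A.3 UPPER BOUND FOR ADMISSIBLE ACTIVATIONS

Fix $\eta\in(0,1)$ and positive integers $R,\kappa$. For large $j$, put $n=2^j$ and $q=2^{\lceil\eta j\rceil}$. Let $L=L_j$ be the least power of two with
$$L\ge\max\{n^{d/2},\,q^{16}n^3\}.$$

**Proposition 1.** *Suppose the degree of $\varphi$ is large enough in terms of $d,\eta,R,\kappa$. For all large $j$ and all $g=\sum_kc_k\varphi(n\cdot-k)$ with $|c|\le1$, there is a tame network $\Phi$ of width $O(L)$, whose depth depends only on $d,\eta$, such that*
$$\big\|nq^{51}L^{-1/2}\,\Phi(\sqrt L\,\cdot)-g\big\|_{C^R(\Omega)}\le n^{-\kappa}.$$

### A.3.1 Circuits and Their Simulation

Fix a finite set $\mathcal G$ of functions with compactly supported derivative. It contains $\varphi$, $\varphi(D\,\cdot)$, and the following $C^\infty$ functions:

- a step $H$, equal to $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$;
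- functions equal to $t$ and to $t^2$ on $[-1,1]$;
- a bump supported in $[-1,1]$ whose integer translates sum to $\sin2\pi t$;
- a compactly supported function with values in $[0,1]$, equal to $1$ on $[-D,D]$, called the plateau.

A *gate* is a map $t\mapsto\varrho\,\gamma(t/\varrho)$ with $\gamma\in\mathcal G$ and $\varrho\ge1$. A *circuit* alternates affine maps of spectral norm $O(1)$ with $O(1)$ layers of gates. Its *size* is the sum of $\varrho^2$ over its gates. For functions $u,v$ of a common variable, we write $u\xrightarrow{w}v$ if a circuit of size $O(w)$ maps $u$ to $v$.

Every circuit below has depth bounded in terms of $d,\eta$ alone. We may therefore choose the smoothness of $\varphi$ after the depth. We use four rules.

1. Sizes add under composition and under parallel execution. Depths can be equalized with identity gates at a constant factor in size, since gate outputs are $O(\varrho)$.
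2. If $u\xrightarrow{w}v$ and $t\ge1$, then $tu\xrightarrow{t^2w}tv$. Multiply every $\varrho$ and every bias by $t$.
3. Copying an input $k$ times, or adding $k$ outputs, is a linear map of norm $\sqrt k$. Multiplication by a scalar of size $O(1)$ is free.
4. Two bounded numbers $a,b$ can be multiplied with size $O(1)$, by applying the square gate to $a+b$ and $a-b$. This circuit returns $0$ when $b=0$, for every real $a$.

**Lemma 1** (Simulation). *Let $\Gamma$ be a circuit with $h$ gate layers and size $w\le n^{O(1)}$, and fix $\kappa'$. If the gates are smooth enough and $n$ is large, there is a tame network $\Phi$ with $h$ hidden layers and width $O(qw)$ such that $\|\Phi(q\,\cdot)-\Gamma\|_{C^R}\le n^{-\kappa'}$ on the whole input space.*

*Proof.* If the asymptotic slopes of $\sigma$ differ, take $\sigma(t+1)-\sigma(t)$. Otherwise take $2\sigma(t)-\sigma(2t)$. After an affine normalization, this is a function $\rho_0$ with limits $0,1$ and Schwartz derivative.

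For a large constant $M$, solve the Vandermonde system $\sum_{l=1}^Ma_ll^{-k}=\mathbf 1_{k=0}$, $0\le k<M$. Set $\rho(t)=\sum_la_l\rho_0(lt)$. Then $\rho'$ has integral $1$ and vanishing moments of orders $1,\dots,M-1$.

Put $\mu=q^{1/(2h)}$ and $\lambda=\mu^{1/3}$. For $\gamma\in\mathcal G$ define
$$\tilde\gamma(t)=\gamma(-\infty)+\lambda^{-2}\sum_{b\in\lambda^{-2}\mathbb Z}\gamma'(b)\,\rho(\lambda(t-b)).$$
The corresponding integral equals $\gamma*\lambda\rho'(\lambda\,\cdot)$, which is within $O(\lambda^{-M})$ of $\gamma$ in $C^{R+1}(\mathbb R)$. By Euler–Maclaurin, the quadrature error in that norm is $O(\lambda^{R+1-M})$. For large $n$, we have $\tilde\gamma(t)=a^\top\sigma(vt+b)+\text{const}$ with at most $\mu$ neurons, $|a|\le1$ and $|v|\le\mu$.

Replace each $\gamma$ in $\Gamma$ by $\tilde\gamma$. Each gate layer changes by $O(\sqrt w\,\lambda^{R+1-M})$ in $C^R$, and all layers have bounded derivatives of orders $1,\dots,R+1$. The chain rule gives the required accuracy for large $M$.

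It remains to bound the norms. Put $T_l=\mu^{h-l}$. Implement a gate of layer $l$ as the average of $\lceil\varrho^2T_l^2\rceil$ copies of $\varrho\tilde\gamma(\cdot/\varrho)$. The linear map from $T_l$ times the gate input to its neurons has norm at most $\sqrt2\mu$. The map from these neurons to $T_l$ times the gate output has norm at most $1$. Since $T_l/T_{l-1}=1/\mu$, $T_0\le q$ and $T_h=1$, every weight matrix has norm $O(1)$. The width is at most $2\mu T_1^2w\le2qw$. $\square$

### A.3.2 Routing and Scrambling

**Lemma 2** (Routing). *Let $1\le N\le n^{O(1)}$.*

*(a) For an index $k\le N$, $\theta\in[0,1]$ and bounded $t$ with $\theta t=t$, we have $q(\theta e_k,te_k)\xrightarrow{qN}t$.*

*(b) Let $\omega$ be a tensor power of one of the bumps in $\mathcal G$ supported in $[-D,D]$. Let $S$ be a set of at most $N$ lattice points, and let the $a_k$ be bounded. Then $q\sqrt N\,y\xrightarrow{q^2N}\sum_{k\in S}a_k\omega(y-k)$.*

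*(c) If $k<N$ has base-$q$ digits $k_1,\dots,k_h$, then $q(e_{k_1},\dots,e_{k_h})\xrightarrow{q^2N}e_k$.*

*Proof.* Pad the length to $q^h\le qN$, where $h=O(1)$. Let $\mathsf H$ be a $q\times q$ Hadamard matrix, so that its entries are $\pm1$ and $q^{-1/2}\mathsf H$ is orthogonal.

(a) Divide the two vectors into blocks $u,v\in\mathbb R^q$. Each block has at most one nonzero entry, so $\mathsf Hu$ and $\mathsf Hv$ have bounded entries. They are isometric images of $\sqrt q\,u$ and $\sqrt q\,v$, and
$$q^{-1/2}\mathbf 1^\top(\mathsf Hu\odot\mathsf Hv)=\sqrt q\,\langle u,v\rangle .$$
Hence $\sqrt q(u,v)\xrightarrow{q}\sqrt q(\langle u,u\rangle,\langle u,v\rangle)$. Applied to all blocks, this divides the length by $q$ and replaces $(\theta,t)$ by $(\theta^2,t)$. Repeat it $h$ times.

(b) Let $\theta$ be the tensor power of the plateau. Split $S$ into $O(1)$ residue classes in which the functions $\theta(\cdot-k)$ have disjoint supports. For each $k$ we have $y\xrightarrow{1}(\theta(y-k),a_k\omega(y-k))$. Run these circuits in parallel from the input $\sqrt Ny$, scale by $q$, and apply (a) to each class.

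(c) The vectors $\mathsf He_a\otimes\mathbf 1$ and $\mathbf 1\otimes\mathsf He_b$ are isometric images of $qe_a$ and $qe_b$. Multiply them entrywise and apply the orthogonal matrix $q^{-1}\mathsf H^\top\otimes\mathsf H^\top$. This gives $q(e_a,e_b)\xrightarrow{q^2}q\,e_a\otimes e_b$, by a circuit that maps zero to zero.

Add a dummy digit $k_0=0$ and place $q(e_{k_0},\dots,e_{k_h})$ at the root of a $q$-ary tree. At step $l$, every node at depth $l-1$ applies this circuit to its registers $l$ and $l'$, for each $l'$. It hands the $q$ blocks of each result to its $q$ children. The content of the active node moves to child $k_l$, and all other nodes receive zero. Reading the dummy register at the leaves gives $qe_k$. The size is $O(q^{h+1})$. $\square$

Identify the field $\mathbb F_L$ with bit strings of length $\log_2L$.

**Lemma 3** (Scrambling). *Let $a:\mathbb F_L^2\to[-1,1]$ satisfy $\sum a^2\le L$. There are a bijection $(\xi,\xi')\mapsto(\alpha,\beta)$ of $\mathbb F_L^2$ and signs $\chi(\xi,\xi')$ such that the matrix $\mathsf A_{\alpha\beta}=\chi(\xi,\xi')a(\xi,\xi')$ has $\|\mathsf A\|\le q$. Moreover, $\alpha,\beta,\chi$ are computed by Boolean threshold networks of constant depth whose size and integer weights are $(\log n)^{O(1)}$.*

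*Proof.* Fix a large integer $p$. A uniformly random polynomial of degree below $2p$ over a finite field has uniform, $2p$-wise independent values. Take such polynomials $\pi_1,\pi_2$ over $\mathbb F_L$ and $\pi_3$ over $\mathbb F_{L^2}$. Set
$$\alpha=\xi+\pi_1(\xi'),\qquad\beta=\xi'+\pi_2(\alpha),\qquad\chi=(-1)^{\text{first bit of }\pi_3(\xi,\xi')}.$$

The squared norm of row $\alpha$ is $X_\alpha=\sum_{\xi'}a(\alpha-\pi_1(\xi'),\xi')^2$. Its terms lie in $[0,1]$, are $2p$-wise independent, and have total mean at most $1$. Expanding the power gives $\mathbb EX_\alpha^p\le C_p$. Fix $\pi_1$ with $\sum_\alpha X_\alpha^p\le C_pL$.

The polynomial $\pi_2$ only shifts entries within rows. The same argument therefore fixes $\pi_2$ with $\sum_\beta Y_\beta^p\le C_pL$, where the $Y_\beta$ are the squared column norms.

The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that a random sign sum $\mathsf A=\sum\chi_kA_k$ satisfies
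$$\mathbb E\operatorname{tr}(\mathsf A\mathsf A^\top)^p\le C_p\Big(\operatorname{tr}\big(\textstyle\sum A_kA_k^\top\big)^p+\operatorname{tr}\big(\sum A_k^\top A_k\big)^p\Big).$$
The left side involves only $2p$ signs at a time, so it applies to our $\chi$. With the $A_k$ taken to be the single-entry matrices, the right side is $C_p(\sum X_\alpha^p+\sum Y_\beta^p)$. Hence some $\pi_3$ gives $\|\mathsf A\|\lesssim L^{1/(2p)}$, which is at most $q$ for large $p$ and $n$.

Field multiplication is bilinear over $\mathbb F_2$. Each output bit of $\pi_i$ is therefore a parity of $O((\log n)^{2p})$ conjunctions of input bits. Conjunctions are threshold gates, and a parity of $T$ bits has a depth-two threshold network of size $T+1$. $\square$

### A.3.3 Proof of Proposition 1

Put $t_0=q^3n/\sqrt L$. We must approximate $q^{-48}t_0^{-1}g$ by a tame network of width $O(L)$ with input $\sqrt L\,x$.

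All signals have derivatives of orders $1,\dots,R$ bounded by $O(L^{R/2})$. Errors in $C^R$ thus grow by at most a fixed power of $n$ under composition. We call an error *negligible* if it can be made smaller than any prescribed power of $n$ by changing only constants and the degree of $\varphi$.

**Large coefficients.** For $t=t_0,2t_0,4t_0,\ldots$ below $1$, let $g_t$ be the part of $g$ with $t<|c_k|\le2t$. It has at most $t^{-2}$ terms. Lemma 2(b), scaled by $t/t_0$, gives
$$qnt_0^{-1}x\xrightarrow{q^2t_0^{-2}}t_0^{-1}g_t .$$
There are at most $q$ values of $t$, so
$$q^2nt_0^{-1}x\xrightarrow{q^3t_0^{-2}}q^{-48}t_0^{-1}\sum_tg_t .$$
Lemma 1 simulates this with input $q^3nt_0^{-1}x=\sqrt L\,x$ and width $O(q^4t_0^{-2})=O(L)$.

**Small coefficients.** Treat each residue $\nu\in\{0,\dots,D-1\}^d$ separately. Put $y=(nx-\nu)/D$ and $\Psi=\sum_k\varphi(D(y-k))$. Let $a_k=c_{Dk+\nu}/t_0$ if this number lies in $[-1,1]$, and $a_k=0$ otherwise. We must compute $q^{-48}a_{\lfloor y\rfloor}\Psi$.

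On $\Omega$, the vector $\lfloor y\rfloor$ is determined by the $dj$ bits $\mathbf b$ of its residue modulo $n$. Since $n^d\le L^2$, we may regard $\mathbf b$ as a point of $\mathbb F_L^2$ and extend $a$ by zero. We have $\sum a_k^2\le t_0^{-2}\le L$, so Lemma 3 provides $\mathsf A,\alpha,\beta,\chi$.

Put $Q=q^9$. Split the bits of $\alpha$ as $(\alpha_0,\alpha_1,\alpha_2)$, where $\alpha_1$ and $\alpha_2$ each take $Q$ values. Split $\beta$ in the same way. We work first on
$$X=\{x\in\Omega:\operatorname{dist}(y_i,\mathbb Z)>1/(2D)\text{ for all }i\}.$$
This relatively open set contains $\Omega\cap\operatorname{supp}\Psi$, and $\mathbf b$ is locally constant on it.

*Step 1: the address.* On $X$, bit $l$ of $\lfloor y_i\rfloor\bmod n$ equals $H(-D2^l\sin(\pi y_i/2^l))$, for $0\le l<j$. The sine is a sum of $O(n/2^l)$ bumps, so Lemma 2(b) gives
$$q(n/2^l)^{3/2}x\xrightarrow{q^2n/2^l}\sin(\pi y_i/2^l).$$
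After scaling by $2^l$, each bit is obtained from $qn^{3/2}x$ with size $O(q^2n^2)$. The same bounds hold for $\Psi$ on all of $\Omega$, because it is a product of $d$ univariate sums of $O(n)$ bumps. Therefore
$$q^2n^{3/2}x\xrightarrow{q^3n^2}(\mathbf b,\Psi).$$

Consider the vector
$$Z=\big(e_{(\alpha_0,\alpha_1)},\,e_{(\alpha_0,\alpha_2)},\,e_{(\beta_0,\beta_1)},\,e_{(\beta_0,\beta_2)},\,e_{\alpha_0},\,\chi\Psi\big).$$
Let $E$ list $\chi$ and the basis vectors in $\mathbb R^q$ that encode the base-$q$ digits of these five indices. By Lemma 3, each of the $O(q)$ coordinates of $E$ has a threshold network of polylogarithmic size and weights. Using the gate $H$ and Rule 2, it is obtained from $\sqrt q\,\mathbf b$ with size $O(\sqrt q)$. Hence $q\mathbf b\xrightarrow{q^2}E$.

Lemma 2(c) obtains the five basis vectors in $Z$ from $qE$. Rules 1, 2 and 4 now give
$$q^4n^{3/2}x\xrightarrow{q^7n^2+q^2L/Q}Z.$$
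Scale by $q^3$ and apply Lemma 1. We obtain $q^3Z$, up to negligible error, from the input $q^8n^{3/2}x$. The width is $O(q^{14}n^2+q^9L/Q)=O(L)$, and $q^8n^{3/2}\le\sqrt L$.

*Step 2: reading the matrix.* Choose $b$ with $\sigma''(b)\ne0$. For any $M$, a finite-difference formula gives constants $\gamma_l$ with
$$\sum_{l=0}^M\gamma_l\,\sigma(b+lt)=t^2+O(|t|^{M+1}).$$
Thus $O(1)$ neurons with bounded weights multiply two numbers of size $O(1/q)$ with negligible error.

Copy the coordinates of $Q^{-1}e_{(\alpha_0,\alpha_1)}$ and $Q^{-1}e_{(\alpha_0,\alpha_2)}$ along their missing index. The entrywise product of the results is $Q^{-2}e_\alpha$. One tame layer of width $O(L)$ therefore produces $Q^{-2}e_\alpha$ and $Q^{-2}e_\beta$. Since $\|\mathsf A\|\le q$, a second such layer produces
$$Q^{-2}e_\alpha\odot q^{-1}\mathsf AQ^{-2}e_\beta=q^{-1}Q^{-4}\mathsf A_{\alpha\beta}\,e_\alpha .$$
Summing over the last two parts of the index and dividing by $Q$ is a map of norm $1$. It gives $q^2te_{\alpha_0}$, where $t=q^{-48}\mathsf A_{\alpha\beta}$. The exact inputs to these layers are locally constant on $X$, so the errors are also negligible in $C^R(X)$.

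Alongside these two layers, carry $q^2(e_{\alpha_0},\chi\Psi)$ through simulated identity gates. By Lemma 1, this needs the input $q^3(e_{\alpha_0},\chi\Psi)$ and width $O(q^5L/Q^2)$.

*Step 3: the output.* Lemma 2(a) and Rule 4 give
$$(qe_{\alpha_0},\,qte_{\alpha_0},\,\chi\Psi)\xrightarrow{qL/Q^2}t\chi\Psi=q^{-48}a_{\lfloor y\rfloor}\Psi .$$
Step 2 supplies $q$ times this input, so Lemma 1 completes the construction on $X$.

*Outside $\operatorname{supp}\Psi$.* There the last output of the circuit in Step 1 vanishes identically, by Rule 4. The last input of Step 3 is therefore negligible in $C^R$. The circuit in Step 3 has bounded derivatives and vanishes whenever its last input does, whatever the other inputs are. So the output is negligible in $C^R$ there too.

Finally, equalize the depths by padding the circuits. Add the $D^d$ networks for the small coefficients to the network for the large ones. $\square$

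### A.3.4 Summing the Levels

Let $s>1+d/2$. Choose $\eta\le1/32$ with $\tau=s-1-d/2-51\eta>0$, and take $R>s$ and $\kappa\ge s+d/2+1$. The accuracy of Proposition 1 at coarse levels does not improve with $m$, so we feed each error into the next level.

Start at a large constant $j_0$, with $v_{j_0}=u$ and $g_{j_0}=P_{j_0}u$. Given $g_j$, Proposition 1 and (2) provide
$$f_j=\beta_jL_j^{-1/2}\Phi_j(\sqrt{L_j}\,\cdot),\qquad0\le\beta_j\lesssim2^{j(1+d/2+51\eta)}\|g_j\|_{L^2}.$$
On $\Omega$ we have $f_j=g_j+w_j$, where $w_j$ has an extension with $\|w_j\|_{H^s(\mathbb R^d)}\lesssim2^{-j(s+1)}\|g_j\|_{L^2}$. Define
$$v_{j+1}=v_j-w_j,\qquad g_{j+1}=P_{j+1}v_{j+1}-P_jv_j .$$

For large $j_0$, induction gives $\|v_j\|_{H^s}\le3$, $\|g_j\|_{L^2}\le6$ and $\|w_j\|_{H^s}\le2^{-js}$. By (2), it follows that $\|g_j\|_{L^2}\lesssim2^{-js}$, so $\beta_j\lesssim2^{-j\tau}$. Telescoping gives
$$u-\sum_{j=j_0}^Jf_j=(I-P_J)v_J-w_J\quad\text{on }\Omega,$$
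which has $H^r$ norm $O(2^{-J(s-r)})$.

Run the levels in parallel, implementing $f_j$ as the average of $k_j=\lceil2^{-j\tau}L_J/L_j\rceil$ copies. The hidden matrices are block diagonal and have bounded norm. Since $L_j$ grows geometrically,
$$\text{width}+\|W_1\|^2\lesssim\sum_jk_jL_j\lesssim L_J,\qquad\|W_K\|^2\lesssim\sum_j\frac{\beta_j^2}{k_jL_j}\lesssim\frac1{L_J}.$$
Choose $J$ with $L_J\asymp m$ and width at most $m$, and pad with unused neurons. Then (1) holds with a constant $B$.

For $d\ge7$ we have $2^J\asymp m^{2/d}$. For $d\le6$ we have $2^J\asymp m^{1/(3+16\eta)}$, with $\eta$ arbitrarily small. This proves the upper bounds in Theorem 2. $\square$

## A.4 THE RESOLUTION BARRIER

Let $\sigma$ be admissible and $f\in\mathcal F_\sigma(K,m,B)$. Fix $x_2,\dots,x_d$ and regard everything as a function of $t=x_1\in[0,1]$. All bounds are uniform in the fixed coordinates. Define the norm
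$$\|v\|_V^2=\sup_tv(t)^2+\sup_{t_0<\dots<t_N}\sum_a\big(v(t_a)-v(t_{a-1})\big)^2 .$$

**Lemma 4.** *We have*
$$\int_0^1\sum_{l,i}\Big(\frac{|(z^l_i)'|}{1+|z^l_i|}\Big)^3dt\lesssim m(\log m)^{2K}. \tag{5}$$

*Proof. Level sets.* Let $z$ be a smooth scalar function. Between any two solutions of $z=b$ there is a zero of $z'$, so $\sum_{t:z(t)=b}z'(t)^2\le\|z'\|_V^2$. By the area formula,
$$\int_0^1\frac{|z'|^3}{(1+|z|)^3}\,dt=\int_{\mathbb R}\frac{\sum_{t:z(t)=b}z'(t)^2}{(1+|b|)^3}\,db\le\|z'\|_V^2 .$$
It suffices to prove $\sum_i\|(z_i^l)'\|_V^2\lesssim m(\log m)^{2(l-1)}$. For $l=1$ this follows from (1).

*Activations.* We have $\|(\sigma\circ z)'\|_V\lesssim\|z'\|_V$. This is a case of the inequality of Bourdaud et al. (2006), and we include the argument. Since $\sigma'(z)=\sigma'(-\infty)+\int\sigma''(b)\mathbf 1_{z>b}\,db$, it is enough to bound $\|z'\mathbf 1_{z>b}\|_V$ uniformly in $b$.

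In any partition, the increments with both endpoints in $\{z>b\}$ contribute at most $\|z'\|_V^2$. Each component of this set accounts for at most two increments with exactly one endpoint in the set. Each of these contributes a value of $(z')^2$ on that component. All components but two contain a zero of $z'$, by Rolle's theorem. As the components are disjoint, these values sum to $O(\|z'\|_V^2)$.

*Matrices.* We use the dyadic argument of Rademacher and Menshov. Let $J=\lceil2\log_2m\rceil$. Let $N(v)^2$ be $v(0)^2$ plus the sum of the squared increments of $v$ over all dyadic intervals of length at least $2^{-J}$. Then
$$N(v)^2\lesssim J\|v\|_V^2,\qquad\|v\|_V^2\lesssim JN(v)^2+2^{-J}\|v'\|_\infty^2 .$$
The first bound holds level by level. For the second, replace $v$ by its step approximation on the grid $2^{-J}\mathbb Z$. Split each interval with grid endpoints into $O(J)$ dyadic intervals and use Cauchy–Schwarz. The remainder has supremum at most $2^{-J}\|v'\|_\infty$ and total variation at most $2\|v'\|_\infty$, which gives the last term.

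Because $N$ is a Hilbert seminorm, $\sum_iN((Wv)_i)^2\le\|W\|^2\sum_iN(v_i)^2$. Apply this to $(z^{l+1})'=W_{l+1}(y^l)'$. By (3), $2^{-J}\sum_i\|(z_i^{l+1})''\|_\infty^2\lesssim m$. Hence
$$\sum_i\|(z_i^{l+1})'\|_V^2\lesssim J^2\sum_i\|(z_i^l)'\|_V^2+m,$$
which completes the induction. $\square$

**Lemma 5.** *Fix $\eta>0$, and let $\lambda_l\asymp m^{1/3+l\eta}$ be powers of two for $1\le l<K$. There is a union of dyadic intervals of length $1/\lambda_{K-1}$, of measure $1-o(1)$, on which $|f^{(k)}|\le C_k\lambda_{K-1}^k$ for all $k\ge1$.*

*Proof.* Call a dyadic interval of length $1/\lambda_l$ *bad* if it contributes more than $\lambda_l^2$ to (5). The bad intervals have total measure $\lesssim\sum_lm(\log m)^{2K}\lambda_l^{-3}=o(1)$.

Let $I_1\supset\dots\supset I_{K-1}$ be dyadic intervals of these lengths, none of them bad. Put $\lambda_0=1$. Suppose that
$$|(z^l)^{(k)}|\le C_k\sqrt m\,\lambda_{l-1}^k\quad\text{on }I_l,\text{ for all }k\ge1. \tag{6}$$
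This holds for $l=1$, because $z^1$ is affine.

Let $z$ be a coordinate of $z^l$. Hölder's inequality gives $\int_{I_l}|z'|/(1+|z|)\le1$, so $1+|z|$ varies by at most a factor $e$ on $I_l$. For $p>k$, interpolation of derivatives on an interval gives
$$\lambda_l^{-k}\sup_{I_l}|z^{(k)}|\lesssim\sup_{I_l}|z|+\lambda_l^{-p}\sup_{I_l}|z^{(p)}| .$$
By (6), the last term is $O(1)$ once $p\ge1/(2\eta)$. Therefore $|z^{(k)}(t)|\le C_k\lambda_l^k(1+|z(t)|)$ on $I_l$.

In Faà di Bruno's formula for $(\sigma\circ z)^{(k)}$, one term is $\sigma'(z)z^{(k)}$. Every other term is $O(|\sigma^{(a)}(z)|(1+|z|)^a\lambda_l^k)$ for some $a\ge2$. This is $O(\lambda_l^k)$, since $\sigma''$ is Schwartz. Summing squares over the coordinates gives $|(y^l)^{(k)}|\le C_k\sqrt m\,\lambda_l^k$ on $I_l$.

This proves (6) for the next layer. At the last layer, use $\|W_K\|\le B/\sqrt m$. $\square$

**Proof of the lower bound in Theorem 2(b).** Let $n=m^{1/3+K\eta}$ and $u=c\,n^{-s}\cos(nx_1)$. For a small constant $c$, we have $\|u\|_{H^s}\le1$. Put $\Delta v(x)=v(x)-v(x+\pi e_1/n)$, so that $\Delta^ku=2^ku$.

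Fix a large $k\ge r$. On the left half of each interval from Lemma 5, $|\Delta^kf|\lesssim m^{-k\eta}=o(n^{-s})$. These halves have total measure $1/2-o(1)$ on every line, and each contains many periods of $u$. Taking the $L^2$ norm over them,
$$n^{-s}\lesssim\|\Delta^k(u-f)\|_{L^2}\lesssim n^{-r}\|u-f\|_{H^r(\Omega)} .$$
Since $\eta$ is arbitrary, the claim follows. $\square$

## A.5 THE COUNTING LOWER BOUNDS

For an integer $n$, now put $\Delta v(x)=v(x)-v\big(x+\frac{e_1}{(r+1)n}\big)$. The *sign pattern* of a function on a finite set records where it is positive.

**Lemma 6.** *Let $N_0\to\infty$. Suppose every $f$ in a class $\mathcal F$ lies within uniform distance $o(N_0^{-s/d})$ of some $\tilde f$ in a class $\mathcal P$. Suppose also that, for every $n$ and any $N\ge N_0$ points, the functions $\Delta^r\tilde f$ have at most $(CN/N_0)^{N_0}$ sign patterns. Then the worst-case $H^r$ error of $\mathcal F$ on the unit ball of $H^s$ is $\gtrsim N_0^{-(s-r)/d}$.*

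*Proof.* Choose $\omega\in C_c^\infty((0,\frac1{r+1})^d)$ equal to $1$ on a cube $U$. Let $N=n^d$. For signs $\epsilon_k$ indexed by $k\in\{0,\dots,n-1\}^d$, the function $u_\epsilon=c_0n^{-s}\sum_k\epsilon_k\omega(nx-k)$ lies in the unit ball if $c_0$ is small. Also $\Delta^ru_\epsilon((k+y)/n)=c_0n^{-s}\epsilon_k$ for $y\in U$.

Take $N\sim C_1N_0$ with $C_1$ a large constant. Suppose each $u_\epsilon$ has an approximant $f_\epsilon$ with $H^r$ error at most $c_1n^{r-s}$. Then $\|\Delta^r(u_\epsilon-\tilde f_\epsilon)\|_{L^2}\lesssim(c_1+o(1))n^{-s}$.

For small $c_1$, the fraction of the points $(k+y)/n$ where $\Delta^r\tilde f_\epsilon$ has the wrong sign is thus at most $1/20$, on average over $y$ and $\epsilon$. Hence, for some $y$, half of all patterns $\epsilon$ are matched at all but $N/10$ points.

A Hamming ball of radius $N/10$ has at most $2^{N/2}$ points. So at least $2^{N/2-1}$ patterns occur, which exceeds $(CN/N_0)^{N_0}$ for large $C_1$. This is a contradiction. $\square$

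**Proof of the lower bound in Theorem 1.** The function $\Delta^rf$ is a ReLU³ network of depth $K$ and width $(r+1)m$. At fixed depth, networks with $W$ parameters and a fixed piecewise polynomial activation have VC dimension $O(W\log W)$ (Bartlett et al., 1998). By Sauer's lemma, Lemma 6 applies with $\mathcal P=\mathcal F$ and $N_0\asymp m^2\log m$. $\square$

For admissible $\sigma$ we must remove the logarithm. We first reduce to bounded preactivations. Keep the matrices and $f(0)$, and change the biases so that each $z_i^l(0)$ is clipped to $[-m,m]$. By (3), $|z^l(x)-z^l(0)|\lesssim\sqrt m$ for both networks. On each of the rays $\pm[m/2,\infty)$, $\sigma'$ is constant up to an error smaller than any power of $m$. By induction on $l$, the increments $z^l(x)-z^l(0)$, and hence $f$, change by less than any power of $m$.

**Lemma 7.** *Let $\delta=m^{-1/(2d)}$. There is a family of $e^{O(m^2)}$ tuples of measurable maps $\zeta^1,\dots,\zeta^{K-1}:\Omega\to\mathbb R^m$ such that every clipped network admits a tuple with $\|z^l(x)-\zeta^l(x)\|_\infty\le\sqrt\delta$ for all $l$ and $x$.*

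*Proof.* Partition $\Omega$ into $O(\sqrt m)$ cubes of side at most $\delta$, and write $\bar x$ for the center of the cube containing $x$. Record $W_1$, $b_1$, and all the vectors $z^l(\bar x)$, $y^l(\bar x)$ to entrywise accuracy $m^{-3}$. There are $e^{O(m^{3/2}\log m)}$ possible records. The record determines a suitable $\zeta^1$.

Fix $p>4d(d+1)$. Following the idea of Daniely & Granot (2019), call a random vector $\hat v$ an *estimator* of $v\in\mathbb R^m$ if
$$\|\langle a,\hat v-v\rangle\|_{L^p}\lesssim\delta|a|\qquad\text{for all }a\in\mathbb R^m .$$
Estimators are preserved by bounded sums, by bounded diagonal matrices, and by deterministic errors of Euclidean norm $O(\delta)$. They obey two further rules.

*Products.* If $\hat u,\hat v$ are independent estimators and $\|u\|_\infty,\|v\|_\infty\le1$, then $\hat u\odot\hat v$ estimates $u\odot v$. Indeed,
$$\langle a,\hat u\odot\hat v-u\odot v\rangle=\langle a\odot\hat v,\hat u-u\rangle+\langle a\odot u,\hat v-v\rangle .$$
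Condition on $\hat v$ in the first term, and use $\big\||a\odot\hat v|\big\|_{L^p}^2\le\sum_ia_i^2\|\hat v_i\|_{L^p}^2\lesssim|a|^2$.

*Matrices.* Let $\|W\|\le B$. Obtain $\hat W$ by rounding the entries of $W$, independently and without bias, to adjacent points of $m^{-1/2}\mathbb Z$. If $|v|\lesssim\delta\sqrt m$ and $\hat v$ is independent of $\hat W$, then $\hat W\hat v$ estimates $Wv$. Indeed, $\langle W^\top a,\hat v-v\rangle$ is controlled by assumption, and Hoeffding's inequality gives
$$\|\langle a,(\hat W-W)\hat v\rangle\|_{L^p}\lesssim m^{-1/2}|a|\,\big\||\hat v|\big\|_{L^p}\lesssim\delta|a| .$$
The matrix $\sqrt m\,\hat W$ is a point of $\mathbb Z^{m^2}$ of norm at most $(B+1)m$. By a volume bound, it takes only $e^{O(m^2)}$ values as $W$ varies.

Suppose $\zeta^1,\dots,\zeta^{l-1}$ have been chosen. We build estimators of $z^1(x),\dots,z^l(x)$ in turn, starting from the record. Given an estimator of $z^k(x)$, expand $\sigma$ around $\zeta^k(x)$ to degree $2d+1$. The remainder has Euclidean norm $O(\sqrt m\,\delta^{d+1})=O(\delta)$. The product rule, applied to independent copies, therefore gives an estimator of $y^k(x)$. Next,
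$$z^{k+1}(x)=z^{k+1}(\bar x)+W_{k+1}\big(y^k(x)-y^k(\bar x)\big),$$
and the last bracket has norm $O(\delta\sqrt m)$ by (3). The matrix rule gives an estimator of $z^{k+1}(x)$.

The resulting $\hat z^l(x)$ uses $O(1)$ rounded matrices, the same ones for all $x$. Each coordinate errs by more than $\sqrt\delta/2$ with probability $O(m^{-p/(4d)})$. By a union bound, some outcome is accurate for all $m$ coordinates at all points of the grid of mesh $1/m$.

Fix this outcome, and let $\zeta^l(x)$ be its value at the nearest grid point. By (3), the additional error is $O(m^{-1/2})\le\sqrt\delta/2$. The map $\zeta^l$ is determined by the record, the earlier maps, and $O(1)$ rounded matrices. This gives the stated count. $\square$

**Proof of the lower bound in Theorem 2(a).** Fix a tuple from Lemma 7. At the input $x$, replace the activation of neuron $(l,i)$ by its Taylor polynomial of degree $M$ at $\zeta_i^l(x)$. For each $x$, the resulting output $\tilde f(x)$ is a polynomial of bounded degree in the $O(m^2)$ weights and biases. Let $\mathcal P$ be the union of these families over all tuples.

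Consider a clipped network and its own tuple. Each Taylor remainder is $O(\delta^{M/2})$, and the Taylor polynomials are $O(1)$-Lipschitz within distance $1$ of their centers. Hence $\|f-\tilde f\|_\infty=o(m^{-2s/d})$ for a large constant $M$.

By Warren (1968), $N\ge N_0$ polynomials of bounded degree in at most $N_0$ variables have at most $(CN/N_0)^{N_0}$ sign patterns. Take $N_0\asymp m^2$. The union over $e^{O(m^2)}$ tuples only enlarges $C$. Lemma 6 now gives $\mathcal E_\sigma(K,m,B)\gtrsim m^{-2(s-r)/d}$. $\square$
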